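\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eb}{\overline{\epsilon}}

\begin{document}

\title{Computational Limits of State and Parameter Estimation for Second- and Higher-Order Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the noise exponent attainable in polynomial time is determined for fitting a linearly parameterized system of order $m\geq2$ to one position record with noise bounded by $\delta$. The horizon is fixed, the input is bounded but may switch rapidly, and the number of parameters is not fixed. If the dynamics have smoothness $s\in[1,2]$ in the highest unmeasured derivative (for $s>1$, with a slope independent of the input), two linear programs return a model with output error $O(\delta^{s/m}+\eb)$, where $\eb$ bounds the modeling error. No excitation is needed. For $s<m$, no larger exponent is attainable unless $\mathrm{P}=\mathrm{NP}$, even if only an actuator curve is unknown. For a mass with a one-way damper and any $\eta>0$, experiments are constructed that determine the velocity to within $\delta^{1-\eta}$, although no polynomial-time estimator attains $\delta^{1/2+\eta}$ on all of them unless $\mathrm{NP}=\mathrm{RP}$.
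\end{abstract}

\section{Introduction}

When a model is linear in its parameters and the whole state is measured, identification reduces to linear regression. Mechanical systems, however, often carry position sensors only. Minimization of the output error is then nonconvex, and the usual remedy is to estimate the missing derivatives and regress on the estimates.

Kamalapurkar \cite{K17} develops this approach for second-order nonlinear systems, using a velocity observer and a history stack of doubly integrated regressors. The error in the stored data is bounded linearly in the state estimation error \cite[Eq.~(18)]{K17}. Noise is examined by simulation only, and repeated integration is suggested as a route to higher-order linear systems. Other plant classes are treated in \cite{OBK} and \cite{TD}, and the residual bound in \cite{TD} is again linear in the state error. Noise of size $\delta$ limits model-free differentiation of a signal with bounded acceleration to an accuracy of order $\delta^{1/2}$ (see, e.g., \cite{Lev}). Bounds of this type thus leave open whether the loss from $\delta$ to $\delta^{1/2}$ is caused by the analysis, by the regression, or by the problem itself.

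For a fixed, smooth, identifiable model, regression on smoothed data can be more accurate than the smoother \cite{GK,DK}, and finite-sample bounds for regression on estimated derivatives are given in \cite{KL}. Convex upper bounds on the output error of discrete-time models are developed in \cite{TMM}; however, noise is not analyzed there. Identification is known to be NP-hard for Markovian generators \cite{CEW} and for piecewise affine models \cite{Lau}. None of these results determines the accuracy that an efficient estimator can guarantee as a function of the noise.

In this paper, that accuracy is shown to be $\delta^{s/m}$ for the systems of order $m$ and smoothness $s\in[1,2]$ described in Assumption \ref{a1}. The upper bound is uniform in the number of parameters and requires no excitation. For the manipulator in \cite{K17}, it removes the square-root loss. For $s<m$, the matching lower bound assumes $\mathrm{P}\neq\mathrm{NP}$, uses rapidly switching inputs and a growing number of parameters, and holds for \emph{each} known nonlinearity of exact smoothness $s$ (Definition \ref{d2}). In this setting, the square-root loss is unavoidable on the full Lipschitz class of \cite{K17}, and two is the highest order at which smoothness in the state guarantees an efficient fit at the noise level.

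Section \ref{s2} formulates the problem. The estimator is constructed in Section \ref{s3} and analyzed in Section \ref{s4}. Section \ref{s5} encodes a Boolean circuit in an input signal, and Section \ref{s6} derives the lower bounds. Examples and closing remarks follow in Sections \ref{s7} and \ref{s8}.

\section{System and Data for Estimation}\label{s2}

Consider, for $t\in[0,1]$, a system of order $m\geq2$,\footnote{$\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\|\cdot\|_{\infty}$ and $\|\cdot\|_{1}$ are the $\mathcal{L}_\infty$ and $\mathcal{L}_1$ norms on $[0,1]$. For a curve $w$, $X_w\triangleq(w,\dot w,\dots,w^{(m-1)})$. The positive constants $c$, $C$, and those in $O(\cdot)$, may change from line to line. They depend only on $m$, $n$, $L$, and, from Section \ref{s5} on, $f$.}
\begin{equation}
p^{(m)}=F_\theta(x,u)+\epsilon(t),\quad F_\theta\triangleq f^o+\sum_{j=1}^N\theta_j\sigma_j,\label{sys}
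\end{equation}
where $p(t)\in\R^n$, $x=(x_1,\dots,x_m)\triangleq X_p$, and $\|\epsilon\|_\infty\leq\eb$. The functions $f^o$ and $\sigma_j$ are known, and $\theta$ belongs to a known bounded polytope $\Theta$. For $m=2$, the velocity is denoted by $q$, and (\ref{sys}) is the model in \cite{K17} with its parameter matrix vectorized.

\begin{assumption}\label{a1}
For some $s\in[1,2]$ and a known $L\geq1$, the following hold. The trajectory satisfies $\|x\|_\infty\leq L$ and $\|p^{(m)}\|_\infty\leq L$. For every $\vartheta\in\Theta$ and every value of the input, $\|F_\vartheta(0,u)\|\leq L$ and $F_\vartheta(\cdot,u)$ is $L$-Lipschitz. If $s>1$, then $\partial F_\vartheta/\partial x_m$ exists, is independent of $u$, and is H\"older continuous in $x$ with exponent $s-1$ and constant $L$.
\end{assumption}

A \emph{$\delta$-record} consists of $\delta$, the input $u$, and samples $y_i$ with
\[
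\|y_i-p(t_i)\|\leq\delta,\quad t_i=i/K,\quad i=0,\dots,K,
\]
where $K\geq1/\delta$. Throughout, $h\triangleq\delta^{1/m}\leq1/(2m)$. A \emph{model} is a pair $(\vartheta,\xi)\in\Theta\times\R^{mn}$. Its trajectory solves (\ref{sys}) with parameter $\vartheta$, initial state $\xi$, and $\epsilon=0$.

To define running time, $m$, $n$, and $L$ are fixed. The record and the inequalities defining $\Theta$ are rational, the input is piecewise constant with its pieces listed, and $f^o$ and $\sigma_j$ can be evaluated to any given number of bits in polynomial time. Time is measured against the length of these data, which exceeds both $N$ and $1/\delta$.

Excitation is measured using the integrals in \cite{K17}. Let $W_\tau g(t)\triangleq\int_{t-\tau}^t g$.

\begin{defn}
A \emph{history stack} is a finite list of operators $\mathcal{I}_ig\triangleq(W_{\tau_m}\cdots W_{\tau_1}g)(T_i)$, where $\tau_l>0$ and $\sum_l\tau_l\leq T_i\leq1$. Its \emph{excitation level} is
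\[
\lambda\triangleq\min_{\|\vartheta\|=1}\max_i\Big\|\sum_j\vartheta_j\mathcal{I}_i\big(\sigma_j(x,u)\big)\Big\|.
\]
\end{defn}

For $m=2$, $\lambda>0$ is the rank condition of \cite{K17}, evaluated along the true trajectory.

\section{Estimator Design}\label{s3}

Let $\mathcal{S}$ be the set of $C^{m-1}$ splines $w$ such that $w^{(m)}$ is constant between consecutive sampling times,
\[
\|w^{(m)}\|_\infty\leq L,\quad\text{and}\quad\|w(t_i)-y_i\|\leq(1+L)\delta,\ \forall i.
\]
These constraints are linear in $X_w(0)$ and the values of $w^{(m)}$.

To see that $\mathcal{S}$ is nonempty, define $w^*$ by $X_{w^*}(0)=x(0)$ and by averaging $p^{(m)}$ over each sampling interval. The derivatives of order $m-1$ of $w^*$ and $p$ agree at the sampling times and differ by at most $L/K$ elsewhere. Integration yields $\|w^*-p\|_\infty\leq L\delta$, and hence, $w^*\in\mathcal{S}$.

The estimator first selects any $w^\circ\in\mathcal{S}$. It then minimizes
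\begin{multline}
Q(\vartheta,w)\triangleq\max_i\Big\|w^{(m-1)}(t_i)-w^{(m-1)}(0)\\
-\int_0^{t_i}F_\vartheta(X_{w^\circ},u)\Big\|\label{lp}
\end{multline}
over $\Theta\times\mathcal{S}$. Given a minimizer $(\hat\theta,\hat w)$, it returns the model $(\hat\theta,X_{\hat w}(0))$, whose trajectory is denoted by $\hat x=X_{\hat p}$.

Since the regressors in (\ref{lp}) are frozen at $w^\circ$, both steps are linear programs. To compute the coefficients, $X_{w^\circ}$ is held constant over each sampling interval, and $f^o$ and $\sigma_j$ are evaluated to polynomially many bits. This changes $Q$ by $O(\delta)$ uniformly on $\Theta\times\mathcal{S}$, which is absorbed in the bounds below.

\section{Error Analysis}\label{s4}

The curves in $\mathcal{S}$ determine the state only to order $h$; however, they determine the integrated dynamics to order $h^s$. The first estimate below is a sampled Landau--Kolmogorov inequality. The second is a deterministic form of the cancellation used in \cite{GK,DK}.

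\begin{lem}\label{l1}
Let $w\in\mathcal{S}$ and $e\triangleq w-p$. Then $\|e^{(l)}\|_\infty\leq Ch^{m-l}$ for $0\leq l<m$, and for all $\vartheta\in\Theta$ and $t\in[0,1]$,
\begin{equation}
\Big\|\int_0^t\big(F_\vartheta(X_w,u)-F_\vartheta(x,u)\big)\Big\|\leq Ch^s.\label{canc}
\end{equation}
\end{lem}

\begin{proof}
Select a multiple $h'\in[h,2h]$ of $1/K$. Every $t$ lies in the convex hull of $m$ sampling times with spacing $h'$. At those times $e=O(h^m)$, and $\|e^{(m)}\|_\infty\leq2L$. The Taylor polynomial of $e$ at $t$ of degree $m-1$ is therefore $O(h^m)$ at these $m$ points. By Lagrange interpolation, its derivative of order $l$ at $t$ is $O(h^{m-l})$.

For $s=1$, (\ref{canc}) follows from the Lipschitz bound. For $s>1$, let $\gamma(t)\triangleq\frac{\partial F_\vartheta}{\partial x_m}(x(t))$. The first $m-1$ components of $X_w-x$ are $O(h^2)$ and the last is $O(h)$, so the integrand equals $\gamma e^{(m-1)}+O(h^s)$. Furthermore, $\|\gamma\|_\infty\leq L$ and $\|\gamma(t)-\gamma(t')\|\leq C|t-t'|^{s-1}$.

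Divide $[0,t]$ into at most $1+1/h$ intervals of length at most $h$, and replace $\gamma$ on each by its value at the left endpoint. The integral changes by $O(h^{s-1}h)$. The remaining integral is a weighted sum of increments of $e^{(m-2)}$. Summation by parts bounds it by
\[
C\|e^{(m-2)}\|_\infty\big(1+h^{-1}h^{s-1}\big)\leq Ch^s.\qedhere
\]
\end{proof}

\begin{thm}\label{t1}
Under Assumption \ref{a1}, the estimator runs in polynomial time, and for every $\delta$-record,
\begin{align}
\|\hat p-p\|_\infty&\leq C(\delta^{s/m}+\eb),\label{up}\\
\|\hat x-x\|_\infty&\leq C(\delta^{1/m}+\eb).\label{ux}
\end{align}
If any history stack has excitation level $\lambda$, then
\begin{equation}
\lambda\|\hat\theta-\theta\|\leq C(\delta^{s/m}+\eb).\label{ut}
\end{equation}
\end{thm}

\begin{proof}
Let $\rho\triangleq h^s+\eb$. By (\ref{sys}) and (\ref{canc}), $Q(\theta,w^*)\leq C\rho$, and hence, $Q(\hat\theta,\hat w)\leq C\rho$. The residual in (\ref{lp}) is $C$-Lipschitz in time, so the bound extends from the sampling times to $[0,1]$. Using (\ref{canc}) for $w^\circ$ and $\hat w$,
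\begin{equation}
\hat w^{(m-1)}(t)-\hat w^{(m-1)}(0)=\int_0^tF_{\hat\theta}(Z,u)+O(\rho)\label{res}
\end{equation}
holds for both $Z=x$ and $Z=X_{\hat w}$. With $Z=X_{\hat w}$, Gr\"onwall's inequality yields $\|\hat x-X_{\hat w}\|_\infty\leq C\rho$. Lemma \ref{l1} then implies (\ref{up}) and (\ref{ux}).

With $Z=x$ and $e=\hat w-p$, subtraction of (\ref{sys}) from (\ref{res}) gives
\begin{multline*}
\sum_j(\hat\theta_j-\theta_j)W_{\tau_1}\big(\sigma_j(x,u)\big)(t)\\
=e^{(m-1)}(t)-e^{(m-1)}(t-\tau_1)+O(\rho).
\end{multline*}
After $W_{\tau_2}$ is applied, the right-hand side is $O(\rho)$, since $e^{(m-2)}=O(h^2)$. The remaining integrations preserve this bound, and (\ref{ut}) follows.
\end{proof}

\section{Experiment Design}\label{s5}

The lower bounds use an oscillation that is too small to be seen in the position, but whose amplitude is revealed by the mean force it produces in a nonlinearity. This is the classical dither effect \cite{ZS}. The record then provides magnitudes without signs, which is also the source of hardness in real phase retrieval \cite{FMNW}.

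For $f:\R\to\R$, the mean force is described by
\[
D_v(r)\triangleq\tfrac12\int_{-1}^1f(v+rz)\,\mathrm{d}z-f(v).
\]

\begin{defn}\label{d2}
A Lipschitz function $f$ that can be evaluated in polynomial time has \emph{exact smoothness} $s\in[1,2]$ if (a) either $s=1$ or $f'$ is H\"older continuous with exponent $s-1$, and (b) there are $V,c>0$ such that, for every small $\beta>0$, $|D_v(r)|\geq c\beta^s$ for some $|v|\leq V$ and $0<r\leq\beta$.
\end{defn}

Fix such an $f$. The function $D_v(r)$ is even in $r$ and Lipschitz in $(v,r)$, and (a) implies $|D_v(r)|\leq C|r|^s$. Consider the single-input single-output plant
\begin{equation}
p^{(m)}=f(p^{(m-1)})+g_\theta(u),\quad\theta\in\Theta=[-1,1]^N,\label{hard}
\end{equation}
where $g_\theta(u)\triangleq u+\sum_{j=1}^N\theta_j\sigma_j(u)$,
\begin{equation}
\sigma_j(u)\triangleq\alpha\psi\big(2N(u-u_j)\big)-\alpha\psi\big(2N(u+u_j)\big),\label{basis}
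\end{equation}
$\psi(z)\triangleq\max(1-z^2,0)^2$, $u_j\triangleq\frac{2j-1}{2N}$, and $\alpha\triangleq\frac1{8N}$. The supports of the $\sigma_j$ have disjoint interiors, and $\sigma_j(\pm u_j)=\pm\alpha$. The unknown actuator curve $g_\theta$ is odd and $C^1$, with slope in $[1/2,3/2]$.

The following lemma selects amplitudes for which the mean force separates the endpoints of $[-1,1]$ from its interior. Given $v$, $b_+$, and $b_-$, let
\begin{align*}
\ell(z)&\triangleq\tfrac{1+z}2b_+-\tfrac{1-z}2b_-,\\
\mu(z)&\triangleq D_v(\ell(z))-\tfrac{1+z}2D_v(b_+)-\tfrac{1-z}2D_v(b_-).
\end{align*}

\begin{lem}\label{l2}
Let $\beta,\omega>0$ be rational, with $\beta$ and $\omega/\beta$ small. Rational numbers $|v|\leq V$ and $b_\pm\in[c\beta,\beta]$ can be found in time polynomial in $1/\omega$ such that
\begin{gather}
|\mu(z)|\geq c\beta^s(1-|z|)-C\omega,\quad\forall z\in[-1,1],\label{gap}\\
|D_v(b_+)-D_v(b_-)|\geq c\beta^s-C\omega.\label{tilt}
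\end{gather}
\end{lem}

\begin{proof}
Take $v$ from Definition \ref{d2}, and let $b_+$ maximize $|D_v(r)|/\sqrt r$ on $(0,\beta]$. The maximum lies between $c\beta^{s-1/2}$ and $Cb_+^{s-1/2}$. Hence, $b_+\geq c\beta$ and $\Delta\triangleq|D_v(b_+)|\geq c\beta^s$. Since the claims are invariant under $f\mapsto-f$, assume $D_v(b_+)=\Delta$. Then $D_v(r)\leq\Delta\sqrt{r/b_+}$ on $[0,b_+]$.

Let $b_-$ be the least $r>0$ with $D_v(r)=3\Delta/4$. Then $9b_+/16\leq b_-<b_+$ and $-\mu(z)=\Delta(7+z)/8-D_v(\ell(z))$. If $\ell(z)\leq0$, then $D_v(\ell(z))\leq3\Delta/4$, so $-\mu(z)\geq\Delta(1+z)/8$. If $\ell(z)\geq0$, then
\[
D_v(\ell(z))\leq\Delta\sqrt{(1+z)/2}\leq\Delta(3+z)/4,
\]
so $-\mu(z)\geq\Delta(1-z)/8$. Thus, a real triple satisfies (\ref{gap}) and (\ref{tilt}) with $\omega=0$.

Both sides of these inequalities are $C$-Lipschitz in $(v,b_+,b_-,z)$ and can be computed to within $O(\omega)$ by Riemann sums. Exhaustive search on a grid of mesh $\omega$ in these four variables yields the rational triple.
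\end{proof}

\emph{The equations:} Consider a circuit of NAND gates, with true and false represented by $1$ and $-1$. For signs $z_1,z_2,z_3$, the equation $z_1+z_2+2z_3-z_4=1$ has a solution $z_4\in\{\pm1\}$, necessarily unique, exactly when $z_3=\mathrm{NAND}(z_1,z_2)$. One more equation sets the output to $1$. The satisfying assignments are thus in bijection with the solutions of
\begin{equation}
a_i^T\theta=1,\quad i=1,\dots,N,\quad\theta\in\{\pm1\}^N,\label{sat}
\end{equation}
where each $a_i$ is an integer vector whose entries sum to at most $5$ in absolute value. Equations are repeated so that there are exactly $N$, and dummy gates make $N$ as large as needed.

\emph{The scales:} For a fixed integer $k\geq2$, selected later, let
\[
h=\frac1{2mN^k},\quad\delta=\frac1K=h^m,\quad\beta=\frac h{N^2},\quad\omega=\frac\delta N,
\]
and take $v,b_\pm$ from Lemma \ref{l2}. Divide $[0,1]$ into consecutive windows $J_1,\dots,J_{2N}$ of length $\tau\triangleq\frac{1}{2N}=mN^{k-1}h$.

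\emph{The oscillation:} Let $\varphi$ be the $1$-periodic function given on $[0,1]$ by
\[
\varphi(t)=\sum_{i=0}^{2^{m-1}-1}(-1)^{\nu(i)}\Lambda(2^{m-1}t-i),
\]
where $\Lambda(t)\triangleq\max(1-|2t-1|,0)$ and $\nu(i)$ is the binary digit sum of $i$ (the Prouhet--Thue--Morse signs). Its values are uniformly distributed on $[-1,1]$, $\varphi(0)=0$, and $|\varphi'|\leq2^m$. The sum is a finite difference of order $m-1$ of a single tent, so it is orthogonal to polynomials of degree below $m-1$. Hence, the first $m-1$ iterated integrals of $\varphi$ from $0$ are periodic and bounded by $1$.

For $\theta\in\Theta$, define a reference curve $\bar p_\theta$ by $X_{\bar p_\theta}(0)=\xi_0\triangleq(0,\dots,0,v)$ and
\[
\bar p_\theta^{(m-1)}(t)=\begin{cases}v+\ell(\theta_j)\varphi(t/h),&t\in J_j,\ j\leq N,\\ v,&t\geq1/2.\end{cases}
\]
With $\bar y(t)\triangleq vt^{m-1}/(m-1)!$, it follows that
\begin{equation}
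\|\bar p_\theta-\bar y\|_\infty\leq\beta h^{m-1}\leq\omega,\quad\forall\theta\in\Theta.\label{hide}
\end{equation}

\emph{The input:} With $\varphi$ and $\varphi'$ evaluated at $t/h$, the desired actuator force on $J_j$, $j\leq N$, is
\[
U_\theta=\tfrac{\ell(\theta_j)}h\varphi'-\tfrac{1+\theta_j}2f(v+b_+\varphi)-\tfrac{1-\theta_j}2f(v-b_-\varphi),
\]
and on $J_{N+i}$ it is $U_\theta=-f(v)+\frac\alpha{10}(a_i^T\theta-1)$. In both cases $U_\theta=A(t)+\sum_j\theta_jB_j(t)$, with $|A|\leq C$. On $J_j$, only $B_j$ is nonzero, and $|B_j|\leq C/N^2$. On $J_{N+i}$, the $B_j$ are rational constants with $\sum_j|B_j|\leq\alpha/2$.

This force is produced, without knowledge of $\theta$, by pulse-width modulation. Divide the windows into cells of length $\omega$. On each cell, let $\bar A$ and $\bar B_j$ be rational numbers within $O(\omega)$ of the means of $A$ and $B_j$, with zero and rational constant coefficients kept exact. Apply $u=\operatorname{sgn}(\bar B_j)u_j$ for a fraction $|\bar B_j|/\alpha$ of the cell. For large $N$, these pulses occupy at most half of the cell, and the mean of $\sigma_j(u)$ is $\bar B_j$.

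In the remaining time, apply the levels $0$ and $\pm\overline u$, where all $\sigma_j$ vanish, so that the mean of $u$ is $\bar A$. A constant $\overline u\geq2$ suffices. The resulting input is computable in time polynomial in $N$, and
\begin{equation}
\Big|\int_0^t\big(g_\theta(u)-U_\theta\big)\Big|\leq C\omega,\quad\forall t,\ \forall\theta\in\Theta.\label{pwm}
\end{equation}

\section{Complexity Analysis}\label{s6}

The extent to which $\bar p_\theta$ fails to solve (\ref{hard}) is measured by
\[
R_\theta(t)\triangleq\int_0^t\big(F_\theta(X_{\bar p_\theta},u)-\bar p_\theta^{(m)}\big).
\]
By (\ref{pwm}), $R_\theta(t)=\int_0^td_\theta+O(\omega)$, where $d_\theta\triangleq f(\bar p_\theta^{(m-1)})+U_\theta-\bar p_\theta^{(m)}$. Let $\mu_i$ be the mean of $d_\theta$ on $J_i$. The two groups of windows act as follows.

\emph{Windows $1$ to $N$:} On $J_j$,
\begin{multline*}
d_\theta=f(v+\ell(\theta_j)\varphi)-\tfrac{1+\theta_j}2f(v+b_+\varphi)\\
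-\tfrac{1-\theta_j}2f(v-b_-\varphi).
\end{multline*}
This function is $h$-periodic, has mean $\mu_j=\mu(\theta_j)$, and vanishes if $\theta_j=\pm1$. It is unchanged when an affine function is subtracted from $f$, so $|d_\theta|\leq C\beta^s$.

\emph{Windows $N+1$ to $2N$:} On $J_{N+i}$, $d_\theta$ equals the constant $\mu_{N+i}=\frac\alpha{10}(a_i^T\theta-1)$.

Consequently, for $t,t'$ in any one window $J_i$,
\begin{equation}
|R_\theta(t)-R_\theta(t')-\mu_i(t-t')|\leq C(h^{s+1}+\omega).\label{drift}
\end{equation}

\begin{lem}\label{l3}
(a) If $\theta$ solves (\ref{sat}), then the trajectory of the model $(\theta,\xi_0)$ satisfies $\|x-X_{\bar p_\theta}\|_\infty\leq C\omega$ and $\|p-\bar y\|_\infty\leq C\delta/N$.

(b) Let $p$ be the output of any model $(\theta,\xi)$, and let $E\triangleq\|p-\bar y\|_1+\delta+h^{s+1}$. Then, for all $i,j\leq N$,
\begin{gather}
\max\big\{1-|\theta_j|,\,|a_i^T\theta-1|\big\}\leq CN^{m+5}h^{-s}E,\label{round}\\
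\|p^{(m-1)}-\bar p_\theta^{(m-1)}\|_\infty\leq CN^mE.\label{vel}
\end{gather}
If the bound in (\ref{round}) is below $1/6$, then $\operatorname{sgn}\theta$ solves (\ref{sat}).
\end{lem}

\begin{proof}
In (a), $d_\theta=0$, so $\|R_\theta\|_\infty\leq C\omega$. The claims follow from Gr\"onwall's inequality and (\ref{hide}).

For (b), let $e\triangleq p^{(m-1)}-\bar p_\theta^{(m-1)}$. Since $F_\theta$ depends on the state only through the scalar $x_m$, $\dot e=\gamma e+\dot R_\theta$ for a measurable $\gamma$ with $|\gamma|\leq C$.

Fix a window $J_i$. Integrate $e$ against a smooth nonnegative function of unit mass that is supported in the first third of $J_i$ and whose derivative of order $m-1$ is $O(\tau^{-m})$. After $m-1$ integrations by parts, (\ref{hide}) bounds the result by $CN^mE$. Hence, $|e(t')|\leq CN^mE$ at some $t'$ in the first third. The same holds at some $t''$ in the last third.

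Let $\zeta(t)\triangleq R_\theta(t)-R_\theta(t')-\mu_i(t-t')$, so that $|\zeta|\leq CE$ on $J_i$ by (\ref{drift}). Variation of constants for $e-\zeta$ yields, on $J_i$,
\begin{multline*}
e(t)=\zeta(t)+\Phi(t,t')e(t')\\
+\int_{t'}^t\Phi(t,r)\big(\mu_i+\gamma(r)\zeta(r)\big)\mathrm{d}r,
\end{multline*}
where $\Phi(t,r)\triangleq\exp\int_r^t\gamma\in[c,C]$. Since $t''-t'\geq\tau/3$, evaluation at $t''$ gives $|\mu_i|\leq CN^{m+1}E$. Substitution back into the formula gives (\ref{vel}). The bound (\ref{round}) follows from (\ref{gap}), $\beta^s\geq h^s/N^4$, and $\alpha=\frac1{8N}$.

Finally, $|a_i^T\operatorname{sgn}\theta-1|$ is an integer that is at most six times the bound in (\ref{round}).
\end{proof}

By (a), if (\ref{sat}) is solvable and $N$ is large, then $y_i=\bar y(t_i)$ is a $\delta$-record of (\ref{hard}), and it can be written down without knowing a solution. Assumption \ref{a1} holds for these experiments with $\eb=0$ and a constant $L$ that depends only on $f$ and $m$. That $L$ is used in the following theorems.

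\begin{thm}\label{t2}
Let $m\geq2$, let $f$ have exact smoothness $s<m$, and let $\kappa>s/m$ and $a\geq0$ be fixed. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time algorithm returns, for every $N$ and every $\delta$-record of (\ref{hard}) under Assumption \ref{a1}, a model with
\[
\|\hat p-p\|_1\leq N^a\delta^\kappa.
\]
\end{thm}

\begin{proof}
It suffices to consider $\kappa\leq1$. Given a circuit, construct $u$ as in Section \ref{s5}, and run the algorithm on $y_i=\bar y(t_i)$ for its allotted time. If (\ref{sat}) is solvable, the returned model satisfies $E\leq C(N^ah^{m\kappa}+h^{s+1})$. The bound in (\ref{round}) is then at most
\[
CN^{m+5+a}\big(h^{m\kappa-s}+h\big).
\]
Since $h\leq N^{-k}$, a sufficiently large fixed $k$ makes it tend to zero as $N\to\infty$. Hence, for large $N$, $\operatorname{sgn}\hat\theta$ solves (\ref{sat}). Checking whether it does so decides circuit satisfiability in polynomial time.
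\end{proof}

Thus, the exponent in (\ref{up}) is optimal, even for the average error and with constants polynomial in $N$. Polynomially faster sampling does not help, since $\bar y$ is within $\delta$ of $p$ at every instant.

Theorem \ref{t2} concerns estimators that return a model. The next result also covers velocity observers of arbitrary structure, and it applies to data that determine the unknowns.

\begin{thm}\label{t3}
Let $m=2$, let $f$ have exact smoothness $s<2$, and let $\eta>0$. There is a family of experiments on (\ref{hard}), with $K=1/\delta$ and $N\leq\delta^{-\eta}$, that has the following properties.
\begin{enumerate}
\item Each experiment has a history stack with excitation level $\lambda\geq\delta^{s/2+\eta}$.
\item For every $\delta$-record, every model $(\check\theta,\check\xi)$ that matches the samples to within $\delta$ satisfies
\begin{equation}
\|\check\theta-\theta\|\leq\delta^{\frac{2-s}2-\eta},\quad\|\check q-q\|_\infty\leq\delta^{\frac{3-s}2-\eta}.\label{info}
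\end{equation}
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm attains $\|\hat\theta-\theta\|<1$ with probability $2/3$ on every $\delta$-record of the family. The same holds for $\max_i|\hat q_i-q(t_i)|\leq\delta^{1/2+\eta}$.
\item If the noise samples are instead independent zero-mean Gaussians of variance $K\delta^2$ (sampled white noise of level $\delta$), then an exhaustive least-squares search attains (\ref{info}) with probability at least $0.9$, while both impossibility statements in 3) persist.
\end{enumerate}
\end{thm}

\begin{proof}
The family consists of the experiments in Lemma \ref{l3}(a) for which $N$ is large and (\ref{sat}) has exactly one solution. Select $k$ so large that $N^9\leq\delta^{-\eta}$ and $N^9h^{2-s}\to0$.

For 1), let $\tau_1=\tau_2=\tau/2$, which is a multiple of $h$, and let $T_j$ be the right endpoint of $J_j$, $j\leq N$. On $J_j$, $\sigma_l(u)=0$ for $l\neq j$, so the matrix $[\mathcal{I}_j\sigma_l]$ is diagonal. The mean of $B_j$ over a period is $(D_v(b_-)-D_v(b_+))/2$. By (\ref{tilt}) and (\ref{pwm}),
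\[
\lambda\geq c\tau^2\beta^s-C\omega\geq cN^{-6}h^s\geq\delta^{s/2+\eta}.
\]

For 2), it is first shown that (\ref{info}) holds whenever
\begin{equation}
\|\check p-\bar y\|_1\leq N\delta.\label{near}
\end{equation}
Since $h^{s+1}\leq\delta$, (\ref{near}) implies $E\leq3N\delta$. By Lemma \ref{l3}(b) and uniqueness, $\operatorname{sgn}\check\theta=\theta$ and $\|\check\theta-\theta\|\leq CN^8h^{2-s}$. By (\ref{vel}) and Lemma \ref{l3}(a),
\[
\|\check q-q\|_\infty\leq CN^3\delta+\beta\|\check\theta-\theta\|\leq CN^8h^{3-s},
\]
which proves (\ref{info}). If a model matches the samples, then $|\check p(1)-\check p(0)|\leq C$. Its velocity is therefore bounded by $C$ at some instant, and by Gr\"onwall's inequality, on all of $[0,1]$. Hence, $\|\check p-\bar y\|_\infty\leq C\delta$, and (\ref{near}) holds.

For 3), the theorem of Valiant and Vazirani \cite{VV} is used: if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every circuit that has exactly one, then $\mathrm{NP}=\mathrm{RP}$. Run the estimator on $y_i=\bar y(t_i)$. If $\|\hat\theta-\theta\|<1$, then $\operatorname{sgn}\hat\theta=\theta$. At the sampling time $(j-1)\tau+h/4$, Lemma \ref{l3}(a) gives $q=v+\ell(\theta_j)+O(\omega)$. The number $\ell(\theta_j)$ has the sign of $\theta_j$ and magnitude at least $c\delta^{1/2}/N^2$. A velocity error of at most $\delta^{1/2+\eta}$ thus also reveals $\theta$.

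For 4), the Kullback--Leibler divergence between the Gaussian records centered at $p$ and at $\bar y$ is
\[
\frac1{2K\delta^2}\sum_i|p(t_i)-\bar y(t_i)|^2\leq\frac C{N^2}.
\]
By Pinsker's inequality, their total variation distance is $O(1/N)$. The second record can be simulated without $\theta$, to the polynomially many bits that the estimator reads and with total variation error at most $0.01$. The reductions in 3) then succeed with probability at least $1/2$.

For the search, use a grid of mesh $\delta$ in $\Theta\times[-L,L]^2$. It has $\exp(O(N\log\frac1\delta))$ points, and by Gr\"onwall's inequality, one of them has an output $p^\circ$ within $C\delta$ of $p$. Let $|\cdot|_K$ and $\langle\cdot,\cdot\rangle_K$ be the root-mean-square norm over the samples and its inner product. The least-squares grid point satisfies
\[
|\check p-p|_K^2\leq|p^\circ-p|_K^2+2\langle y-p,\check p-p^\circ\rangle_K.
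\]
By a union bound over the grid, with probability at least $0.9$, the inner product is at most $C\delta(N\log\frac1\delta)^{1/2}|\check p-p^\circ|_K$. In that event, $|\check p-p|_K\leq C\delta(N\log\frac1\delta)^{1/2}$. Since these outputs are $C$-Lipschitz in time, (\ref{near}) holds for large $N$.
\end{proof}

With $\eb=0$, Theorem \ref{t1} gives a vanishing parameter error whenever $\lambda\geq\delta^{s/2-\eta}$, so the excitation exponent in Theorem \ref{t3} is sharp. The proof of 1) does not use uniqueness. A circuit with two satisfying assignments therefore gives two parameters at distance $2$ with a common record and $\lambda\geq\delta^{s/2+\eta}$. Hence, for $m=2$ and $s<2$, the exponent in (\ref{ut}) cannot be raised by any estimator, efficient or not.

\section{Examples}\label{s7}

In this section, optimality is conditional on $\mathrm{P}\neq\mathrm{NP}$.

\emph{Manipulator:} The two-link arm in \cite{K17} has smooth dynamics and an input gain that depends on position only. After the input gain and the remaining terms are cut off separately outside the operating region, Assumption \ref{a1} holds with $s=2$. For small $\delta$ and $\eb$, (\ref{ux}) shows that the cutoff does not affect $\hat x$. The output error is $O(\delta+\eb)$ for every bounded maneuver, and the parameter error is $O((\delta+\eb)/\lambda)$.

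\emph{Nonsmooth damping:} The one-way damper $f(q)=-\max(q,0)$ has $D_0(r)=-r/4$ for $r>0$, so its exact smoothness is $1$. For $m=2$, (\ref{hard}) belongs to the class of \cite{K17}, the optimal exponent is $1/2$, and Theorem \ref{t3} separates the velocity accuracies $\delta^{1-\eta}$ and $\delta^{1/2+\eta}$. For rational $s\in(1,2)$, the law $f(q)=-q|q|^{s-1}$, continued along its tangents outside $[-1,1]$, has $D_r(r)=(1-\frac{2^s}{s+1})r^s$ for small $r>0$. Its optimal exponent is $s/2$.

\emph{Higher order:} Let $f$ be nonaffine and computable in polynomial time, with $f$ and $f'$ Lipschitz. At some $v$, $f''(v)$ exists and is nonzero, and $D_v(r)=f''(v)r^2/6+o(r^2)$. Thus, $f$ has exact smoothness $2$. For $m\geq3$, every such $f$, including $-\tanh$, gives the optimal exponent $2/m<1$. Further smoothness of $f$ brings no improvement.

\emph{Velocity-dependent actuation:} The requirement that $\partial F_\vartheta/\partial x_m$ be independent of $u$ cannot be dropped, even if the dynamics are affine in the state.

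\begin{prop}
With $\sigma_1,\dots,\sigma_{2N}$ given by (\ref{basis}), the conclusion of Theorem \ref{t2} holds with $s=1$ for the plant
\[
p^{(m)}=g_\theta(u)+p^{(m-1)}\sum_{j=1}^N\theta_j\sigma_{N+j}(u).
\]
\end{prop}

\begin{proof}
Use the construction with $f=0$, $v=0$, and $b_\pm=\beta$. On $J_j$, $j\leq N$, subtract $\alpha\beta\varphi^2/4$ from $U_\theta$, and add pulses at the levels $\pm u_{N+j}$ that give $\sigma_{N+j}(u)$ the same cell means as $\alpha\varphi/4$. For large $N$, the pulses at $\pm u_j$ and $\pm u_{N+j}$ together occupy at most half of each cell.

Since $\bar p_\theta^{(m-1)}$ is $C$-Lipschitz, integration by parts gives $R_\theta(t)=\int_0^td_\theta+O(\omega)$, where now $d_\theta=\alpha\beta(\theta_j^2-1)\varphi^2/4$ on $J_j$. This function vanishes for $\theta_j=\pm1$, is bounded by $\beta$, and has a mean satisfying
\[
|\mu_j|=\alpha\beta(1-\theta_j^2)/12\geq cN^{-3}h(1-|\theta_j|).
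\]
With this bound in place of (\ref{gap}), the proofs of Lemma \ref{l3} and Theorem \ref{t2} apply with $s=1$.
\end{proof}

\section{Conclusion}\label{s8}

This paper shows that, under Assumption \ref{a1}, convex regression on estimated derivatives fits a noisy position record with error $O(\delta^{s/m}+\eb)$. For $s<m$, no polynomial-time method has a better worst-case exponent unless $\mathrm{P}=\mathrm{NP}$. The lower bounds apply regardless of how data are filtered, stored, or purged.

The developed estimator processes a fixed interval in batch, and a recursive implementation with the same guarantee is not provided. The hard experiments require rapid switching. The optimal exponents for rate-limited inputs remain open, as do those for Gaussian noise, where Theorem \ref{t3} establishes only a gap.

\end{document}
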